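# Between Stars and Cliques: The Limits of Instability in Networks of Military Alliances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jackson and Nei show that, without trade, no nonempty network of alliances among identical countries is war-stable when the defensive advantage is $\gamma\ge1$. They prove this when attackers need only a common leader, and when attackers must all be allied with each other. We show that these are the only two hereditary coordination rules (rules under which a leader may dismiss followers) for which their conclusion holds. We then require attackers to have a leader and at least a fraction $p$ of the possible alliances among them. Their cases are $p=0$ and $p=1$. For every $p\in(0,1)$ and every $\gamma>0$, we construct connected war-stable networks on suitably large sets of countries. Finally, if attackers with a leader may lack at most $t$ alliances, nonexistence among identical countries returns once $\gamma\ge t+2$. This bound is exact for $t\equiv1\pmod 3$.

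## 1 Introduction

> Everything in war is very simple, but the simplest thing is difficult.
> *Carl von Clausewitz, On War, Book I, Chapter 7*

Can military incentives alone hold a peaceful system of alliances together? Jackson and Nei (2015) give a strong negative answer. They call a network war-stable if nobody can be conquered, no single new alliance makes a conquest possible, and both partners need each existing alliance. They prove that nonempty networks of this kind do not exist, and conclude that stability requires something further, such as trade.

The answer rests on a rule specifying which groups can coordinate an attack. Under their *leader rule*, one attacker must be allied with all the others. Under their *clique rule*, every two attackers must be allied. With identical countries and a defensive advantage $\gamma\ge1$, nonexistence holds under both. These are the weakest and strongest requirements one can place on a coalition with a leader, so one might expect the result to hold in between. The intermediate cases also matter empirically: in their data, attacking coalitions contain 61 percent of their possible alliances.

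We determine how far nonexistence extends between the two rules. Throughout, countries are identical, there is no trade, and defense and stability are defined as in their main model.

First, consider all *hereditary* rules, under which extra alliances never hinder coordination and a leader may dismiss followers. There are uncountably many. Every one of them, except the two that Jackson and Nei study, admits a connected war-stable network on an interval of values of $\gamma$ inside $(1,2)$. In that range their two rules admit no war-stable network at all.

Second, suppose that attackers need a leader and a fraction $p$ of their possible alliances. For every $0<p<1$ and every $\gamma>0$, there is a connected war-stable network, on a number of countries that depends on $p$ and $\gamma$. So in this family nonexistence holds only at the endpoints, whatever restriction is placed on $\gamma$.

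Third, nonexistence does extend if the *number* of missing alliances is bounded. If attackers may lack at most $t$ alliances, no nonempty network is war-stable when $\gamma\ge t+2$. The bound cannot be lowered for $t=1,4,7,\dots$. For $t=1$ we obtain a complete answer: tolerating one missing alliance moves the threshold from $\gamma=1$ to $\gamma=3$.

The closest earlier work is Jackson and Nei (2015), whose stability concept adapts Jackson and Wolinsky (1996). Their result continues to be cited as showing that peaceful stability requires trade, for instance by Vaccario et al. (2026). Hiller (2017), Huremović (2019), and Jackson, Safi and Sonin (2026) study stability under conflict in different network models. We know of no earlier analysis of intermediate coordination rules in this model.

We borrow three devices from Jackson and Nei: examining a country of maximum degree, arranging cliques in a grid, and adjusting a country's defense by adding mutually unallied partners. The final step of their clique argument is a form of a lemma of Hajnal (1965): if the maximum cliques of a graph each contain more than half its nodes, they share a node. Our nonexistence proof needs a counterpart for sets with missing links. We obtain it by an exchange argument in the tradition of Hall's theorem and Nemhauser and Trotter (1975).

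## 2 The Model

### 2.1 Countries and Networks

There are $n\ge3$ countries, each of strength one. A network $g$ is an undirected graph of alliances, and $N_i$ is the set of allies of $i$ in $g$. A *leader* of a coalition $C$ is a member allied with every other member. The other members are its *followers*. We write $C+k$ and $C-k$ for adding and removing a member.

In the Cartesian product $g\square g'$, two pairs are allied if they agree in one coordinate and are allied in the other. The $d$-dimensional cube is denoted $Q_d$.

### 2.2 Coordination Rules

A *coordination rule* specifies which coalitions are *feasible*, as a function of the unlabeled graph of alliances among their members. Under the leader rule, these are the coalitions that have a leader. Under the clique rule, they are the cliques.

A rule is *hereditary* if it meets three conditions:

- **R1** Every clique is feasible, and every feasible coalition has a leader.
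- **R2** A feasible coalition remains feasible if an alliance is added among its members.
- **R3** If $j$ leads a feasible coalition, every subcoalition containing $j$ is feasible.

For example, one can require a leader and limit the number of partners that each attacker is not allied with. One can also require a leader and forbid the missing alliances to form a cycle whose length lies in a prescribed set, which gives uncountably many rules.

Two families receive special attention.

- Under the *$p$-density rule*, $C$ needs a leader and at least $p\binom{|C|}{2}$ alliances. This rule is generally not hereditary.
- Under the *$t$-defect rule*, $C$ needs a leader and at most $t$ unallied pairs. This rule is hereditary.

### 2.3 Vulnerability and War-Stable Networks

Fix a rule and $\gamma>0$. Country $i$ is defended by itself and by its allies outside the attacking coalition. It is *vulnerable* if some feasible $C\not\ni i$ satisfies
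$$|C|>\gamma\,(1+|N_i\setminus C|).$$
A network $g$ is *war-stable* if:

- **S1** no country is vulnerable at $g$;
- **S2** for every $jk\notin g$, no country is vulnerable at $g+jk$;
- **S3** for every $jk\in g$, both $j$ and $k$ are vulnerable at $g-jk$.

The leader and clique rules give what Jackson and Nei call NN- and CN-vulnerability. Their Theorems 1 and 2 imply the following.

**Theorem JN.** *Under the leader rule, no nonempty network is war-stable for any $\gamma>0$. Under the clique rule, none is war-stable for any $\gamma\ge1$. Under either rule, the empty network is war-stable if and only if $\gamma\ge2$.*

Say that a coalition is *within reach* if it is feasible at $g$, or becomes feasible when one alliance is added among its members. For $k\in N_i$, a *witness* for $(i,k)$ is a feasible coalition $C$ that contains neither $i$ nor $k$ and satisfies $|C|>\gamma|N_i\setminus C|$.

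**Observation 1.** *A network is war-stable if and only if (a) $|C|\le\gamma(1+|N_i\setminus C|)$ for every $C$ within reach and every $i\notin C$, and (b) every ordered pair of allies has a witness.*

Indeed, a new alliance that is not inside $C$ does not affect its feasibility and can only help the defense. So (a) is equivalent to S1 and S2. Given S1, a coalition that defeats $i$ at $g-ik$ must exclude $k$, and it then faces $|N_i\setminus C|$ defenders.

## 3 Existence of War-Stable Networks

Under the leader rule, the leader of a witness for $(i,k)$ can ally with $k$ and recruit it, which violates S1 or S2. Under an intermediate rule, a link to the leader may not be enough to bring $k$ into the attack. An example shows how this sustains stability.

**Example.** Take the 16 countries of $Q_4$, the $p$-density rule with $3/5<p\le2/3$, and $4/3\le\gamma<3/2$. Each country has four allies, there are no triangles, and any two countries share at most two allies.

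Even after one alliance is added, a leader and $f$ followers have at most $f+2$ alliances among them. This is too few when $f\ge4$, so a coalition within reach has at most four members. If it contained three allies of its target, it would be a star with three leaves, which has density $1/2$. Thus at most four attackers face at least three defenders, and they lose.

Now take $k\in N_i$. Two other allies of $i$, together with their second common ally, form a path of density $2/3$. This path is a witness because $3>2\gamma$. So the network is war-stable.

The example covers $p=0.61$, although that historical figure is an average and not an estimated requirement. Our first theorem shows that the phenomenon is general.

**Theorem 1.** *Consider any hereditary rule other than the leader and clique rules. The largest number $s$ of leaves in a feasible star satisfies $2\le s<\infty$. For each $b\in\{1,\dots,s\}$, there is a connected network on $(s+2)2^b$ countries that is war-stable whenever*
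$$\frac{s+2}{b+1}\le\gamma<\frac{s+1}{b}.$$
*Consequently, a hereditary rule excludes nonempty war-stable networks for all $n\ge3$ and all $\gamma\ge1$ if and only if it is the leader rule or the clique rule.*

The interval for $b=s$ lies inside $(1,2)$. Together the intervals cover $[1,s+1)$ apart from gaps of total length less than $\ln(s+1)$. In their interiors all relevant inequalities are strict, so stability survives small differences in strength.

For density rules there are no gaps, and there is no restriction on $\gamma$.

**Theorem 2.** *For every $p\in(0,1)$ and every $\gamma>0$, there are connected regular networks, of arbitrarily large degree, that are war-stable under the $p$-density rule.*

The difficult case is large $\gamma$. A witness must then contain nearly all of its target's allies, and yet each ally must be excluded from some witness and be impossible to recruit into it.

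We give each country an unallied twin to lead the attacks, and divide most of its allies into equal classes. Alliances are slightly denser within classes than across them. The density requirement then lets the twin assemble all the classes but one, and any one can be left out. A further perturbation prevents the recruitment of outsiders.

## 4 Nonexistence of War-Stable Networks

Under a density rule, larger coalitions can tolerate more missing alliances. When the tolerance is fixed, a sufficient defensive advantage restores nonexistence for every number of countries.

**Theorem 3.** *Consider the $t$-defect rule with $t\ge1$.*

1. *If $\gamma\ge t+2$, no nonempty network is war-stable.*
2. *If $t\equiv1\pmod3$, there is a connected network on $t+5$ countries that is war-stable for $(t+3)/2\le\gamma<t+2$.*
3. *If $t=1$, a nonempty war-stable network exists for some $n$ if and only if $\gamma<3$.*

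For part 1, consider the allies of a country of maximum degree. Each must be kept out of some witness by at least two missing alliances. We show that when $\gamma\ge t+2$, the few allies outside a witness cannot account for all of these missing alliances.

## 5 Concluding Remarks

In this model, whether trade is necessary for stability depends on how attacks are coordinated. The agreement between the leader and clique rules does not carry over to any hereditary or density rule between them. Evidence on the coordination that attacks require therefore bears directly on the theoretical case for the role of trade.

Three questions remain. We do not know which hereditary rules allow the gaps in Theorem 1 to be filled. We have not determined the best bound in Theorem 3 when $t\not\equiv1\pmod3$. Finally, the networks in Theorem 2 are very large, and we have not tried to minimize their size.

## 6 Appendix: Proofs

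### Proof of Theorem 1

Let $s$ be the supremum of the numbers of leaves of feasible stars. By R1, $s\ge1$. If a feasible coalition has $q\ge2$ pairwise unallied members, its leader is not among them, so R3 makes the star with $q$ leaves feasible. Hence
$$\text{a feasible coalition has at most $s$ pairwise unallied members.}\tag{1}$$
If $s=1$, then (1) and R1 give the clique rule. If $s=\infty$, all stars are feasible by R3, and R1 and R2 give the leader rule. So $2\le s<\infty$.

Take nodes $u_1,\dots,u_{s+2},v_1,\dots,v_{s+2}$, and link $u_a$ to $v_c$ when $a\ne c$. Let $g$ be the Cartesian product of this graph with $Q_{b-1}$. It is connected, bipartite and $(s+b)$-regular. Any two countries have at most $\max\{s,2\}=s$ common allies.

Let $C$ be feasible at $g'$, where $g'$ adds at most one alliance inside $C$ to $g$. Let $j$ lead $C$ at $g'$. If there is a new alliance, remove from $C-j$ one follower incident to it. The remaining followers are allies of $j$ at $g$ and are pairwise unallied at $g'$. By (1), $|C|\le s+2$.

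Next, $|C\cap N_i|\le s$ for each $i\notin C$. There are three cases.

- If $j\in N_i$, then $j$ has no ally in $N_i$ at $g$, so $|C\cap N_i|\le2$.
- If $j\notin N_i$ and $j$ has no new alliance, then $C\cap N_i\subseteq N_i\cap N_j$.
- If $j\notin N_i$ and $j$ has the new alliance, the members of $C\cap N_i$ are pairwise unallied at $g'$, and (1) applies.

So at least $b+1$ countries defend $i$, and Observation 1(a) holds when $\gamma(b+1)\ge s+2$.

For witnesses, by symmetry let $i=(u_a,z)$, and let $k\in N_i$. If $k=(v_c,z)$, put $j=(u_c,z)$. Otherwise put $j=(u_c,z)$ for any $c\ne a$. Then $C=\{j\}\cup(N_i\cap N_j)$ is a star with $s$ leaves. It excludes $i$ and $k$, and $|N_i\setminus C|=b$. It is a witness when $s+1>\gamma b$.

The last assertion follows from the case $b=s$ and Theorem JN. ∎

### Proof of Theorem 2

Let $e(F)$ be the number of alliances inside $F$, and put
$$\sigma(F)=e(F)+|F|-p\binom{|F|+1}{2}.$$
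A leader with follower set $F$ forms a feasible coalition exactly when $\sigma(F)\ge0$.

**Constants.** Choose a prime $\ell$ with $\ell-2\ge\max\{4\gamma,\,6/(1-p)\}$. For $w\in[p/2,p]$, define
$$w'=w\,\frac{\ell-1}{\ell-2}<1,\qquad \beta=w'\Big(1-\frac1\ell\Big)-w=\frac{w}{\ell(\ell-2)}.$$
Choose $\delta\in(0,1)$ so small that, for every such $w$, the number $\theta=8\delta/\beta$ satisfies
$$\theta\le\gamma/2,\qquad \delta+6\theta\le\beta/4.\tag{2}$$

Let $M=\ell^r$ be large. On $\mathbb F_\ell^r$, set $h(0)=1$ and $h(c)=(Mw-1)/(M-1)$ for $c\ne0$. The mean of $h$ is $w$, and the mean of $|h-w|$ is at most $2/M$. Define
$$\kappa(c)=\frac1M\sum_{c'}h(c')h(c'-c),\qquad \bar\kappa=\frac1{Mw}\sum_c h(c)\kappa(c).$$
The function $\kappa$ has mean $w^2$. It takes one value $\kappa_1$ at all $c\ne0$ and a larger value at $0$, and both values are $w^2+O(1/M)$. The weighted average $\bar\kappa$ gives extra weight to $0$, so $\kappa_1<w^2<\bar\kappa$.

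Choose $w\in[p/2,p]$ to solve
$$p(\ell-2)w=(\ell-3)\bar\kappa+w(w+\beta).\tag{3}$$
A solution exists by continuity: the right side is the larger at $w=p$ and, for large $M$, the smaller at $w=p/2$. Since $\bar\kappa>w^2$,
$$p\ge w+\frac{\beta}{\ell-2}.\tag{4}$$

We first build a block, and then join copies of it.

**Claim 1.** *For a sufficiently large fixed $M$, there are $\eta\in(0,\beta/2]$ and, for arbitrarily large $m$, connected graphs $G$ with the following structure.*

- *The nodes form $\ell$ classes, each divided into $\ell$ subclasses. There are no links inside a subclass.*
- *Nodes come in pairs of twins $i,i^*$, which have the same subclass and the same allies.*
- *Each node has at most $2m$ allies in its own class and exactly $m$ in every other class.*

*Put $x=(\ell-2)m$. For a class $a$ not containing $i$, let $X=X(i,a)$ be the $x$ allies of $i$ that lie neither in $i$'s class nor in $a$. Put $\Delta(v)=|N_v\cap X|-px$. Uniformly in $i$ and $a$:*

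*(i) $0\le\sigma(X)=o(m)$.*

*(ii) Let $v\notin\{i,i^*\}$. If the class of $v$ meets $X$, then $|\Delta(v)|\le\delta m$. Otherwise $\Delta(v)\le-\beta m/2$. In either case, $v\notin X$ implies $\Delta(v)\le-\eta m$.*

*(iii) If a set $F$ has $f_a$ members in class $a$ and $f_{ab}$ in its subclass $b$, then*
$$2e(F)\le w|F|^2+\sum_a\Big[(w'-w)f_a^2-w'\sum_b f_{ab}^2\Big]+\delta m^2.$$

**Proof of Claim 1.** Consider vectors $u=(a,b,c,z)\in\mathbb F_\ell\times\mathbb F_\ell\times\mathbb F_\ell^r\times\mathbb F_\ell^{r'}$. Call $a$ the class, $b$ the subclass and $c$ the label. Each class has $\nu=\ell^{1+r+r'}$ elements, and we let $r'\to\infty$. Define
$$\pi(u)=\begin{cases}h(c)&a\ne0,\\ w'+\nu^{-1/3}&a=0,\ b\ne0,\\ 0&a=b=0.\end{cases}$$
This is constant on the nonzero points of each line through the origin. Independently for each line, put all its nonzero points in a set $S$ with probability $\pi$. Link $u$ and $v$ when $u-v\in S$.

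Consider the following $O(\nu)$ random quantities:

- the number of elements of $S$ with a given class and label;
- the number of common neighbors of $0$ and a given $v\ne0$ in a given class;
- the sum $\sum_{u\in S}\chi(u)$ for a given additive character $\chi$.

McDiarmid's (1989) inequality says that a function of $q$ independent variables, changing by at most $K$ when one variable changes, deviates from its mean by at least $\lambda$ with probability at most $2\exp(-2\lambda^2/(qK^2))$. Here $q=O(\nu)$ and $K=2\ell$. So we can fix $S$ such that all these quantities are within $\nu^{0.6}$ of their means. The mean of the second is $\sum_u\pi(u)\pi(u-v)+O(1)$, summed over the class, because $u$ and $u-v$ lie on different lines unless $u$ is a multiple of $v$.

Replace each node by two unlinked twins, and each link by the four links between the corresponding pairs. Translations and nonzero scalar multiplications are automorphisms. Hence each node has exactly the same number $m=2w\nu+O(\nu^{0.6})$ of allies in every other class. For the same reason, all sets $X(i,a)$ have the same numbers of within-class and between-class links. A node has $2(w+\beta)\nu+o(\nu)\le2m$ allies in its own class.

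Let $v\notin\{i,i^*\}$, and let $c$ be the difference between the labels of $v$ and $i$. The common-neighbor estimates give, up to an error $O(\nu^{0.6})$,
$$|N_v\cap X|=\begin{cases}\dfrac mw\big[(\ell-3)\kappa(c)+w(w+\beta)\big]+\big(1-\tfrac1\ell\big)m\nu^{-1/3}&\text{if $v$'s class meets }X,\\[2mm] \dfrac mw(\ell-2)\kappa(c)&\text{otherwise.}\end{cases}\tag{5}$$
The average of $\kappa(c)$ over $v\in X$ is $\bar\kappa+O(\nu^{-0.4})$. By (3), the average degree inside $X$ therefore exceeds $px$ by $\Theta(\nu^{2/3})$. So all the sets $X$ have a common positive surplus $\sigma(X)=\sigma_0=\Theta(\nu^{5/3})$. They also have a common number $e_0=\Theta(\nu^2)$ of within-class links.

Now delete each within-class group of four links independently with probability $(\sigma_0-\nu^{0.9})/e_0=\Theta(\nu^{-1/3})$. The expected surplus of each $X$ becomes $\nu^{0.9}$. The number of groups deleted inside $X$ is binomial with mean $\Theta(\nu^{5/3})$. By Chernoff's bound, it deviates from its mean by more than $\nu^{0.9}/4$ with probability $\exp(-\Omega(\nu^{2/15}))$. A union bound, with Chernoff's bound applied also at each node, gives an outcome in which every $X$ has $0\le\sigma(X)\le2\nu^{0.9}$ and every node loses $O(\nu^{2/3})$ links.

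Let $G$ be this outcome. It has the stated structure and satisfies (i). It is connected because any two nodes still have a common ally.

By (3) and (5), if $v$'s class meets $X$ then
$$\Delta(v)=\frac mw(\ell-3)\big(\kappa(c)-\bar\kappa\big)+o(m).$$
Otherwise $\Delta(v)=-\beta m+O(m/M)+o(m)$. This gives the first two assertions of (ii) for large $M$. Nodes in different classes with equal labels are always linked. So if $v$'s class meets $X$ but $v\notin X$, then $c\ne0$ and $\kappa(c)=\kappa_1<\bar\kappa$. This gives $\eta$.

For (iii), let $A_0$ be the matrix with entries $0$ within subclasses, $w'$ between different subclasses of a class, and $w$ between classes. The adjacency matrix of $G$ differs from $A_0$ in four ways.

- The random choice of $S$ contributes operator norm $O(\nu^{0.6})$. Before doubling, the eigenvalues of this contribution are the centered character sums, and doubling multiplies its norm by two.
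- The added probability $\nu^{-1/3}$ contributes absolute row sums $O(\nu^{2/3})$.
- The deletions contribute absolute row sums $O(\nu^{2/3})$.
- Replacing $w$ by $h$ contributes absolute row sums at most $4\ell\nu/M$.

The difference thus has norm at most $4\ell\nu/M+o(\nu)$. Its quadratic form at the indicator of $F$ is at most $8\ell^2\nu^2/M+o(\nu^2)$. This is below $\delta m^2$ for large $M$, because $w\ge p/2$. The quadratic form of $A_0$ gives the other terms in (iii). ∎

**The network.** Put
$$D=\lceil(x+1)/\gamma\rceil,\qquad d=x+D-1.$$
Degrees in $G$ are at most $x+3m$, which is at most $d$ because $\ell-2\ge4\gamma$. Let $\rho_v=d-\deg_G(v)$ and $\rho=\max_v\rho_v$.

Take a copy of $G$ for each element of $\{0,1\}^\rho$. Link two copies of $v$ when their indices differ in exactly one position, and that position is among the first $\rho_v$. Call these links *external*.

The resulting network $g$ is connected and $d$-regular. A country has at most one ally in any copy other than its own. An external ally of $j$ is not allied with any other ally of $j$. From now on, twins and the sets $X(j,a)$ are taken within a country's own copy.

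**Claim 2.** *Let $m$ be large. Suppose that $j\notin F$, that all but at most one member of $F$ are allies of $j$, and that $\sigma(F)\ge-1$. Then $|F|\le x+\gamma m$. If $j^*\notin F$, then $|F|\le x$.*

**Proof of Claim 2.** Suppose $|F|\ge x+1$. Put $F_0=F\cap N_j$ and $Y=|F_0|$, so $x\le Y\le d=O(m)$. Let $Y_1,\dots,Y_{\ell-1}\le m$ count the members of $F_0$ in the classes of $j$'s copy other than $j$'s own. Let $Y_0$ count the remaining members.

We first show that $F_0$ is close to some $X(j,a)$. External allies of $j$ contribute no links to $F_0$, so we can apply (iii) to the rest. By Cauchy–Schwarz, the bracket in (iii) is at most $\beta Y_a^2$ for each class $a$ other than $j$'s. For $j$'s own class it is at most zero, because $F_0$ meets at most $\ell-1$ of its subclasses and $w'-w-w'/(\ell-1)=0$. Hence
$$2e(F_0)\le wY^2+\beta\sum_{a\ge1}Y_a^2+\delta m^2.$$
On the other hand, $\sigma(F)\ge-1$ gives $2e(F_0)\ge pY^2-O(m)\ge pY^2-\delta m^2$. Using (4),
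$$\frac{2\delta m^2}{\beta}\ \ge\ \frac{Y^2}{\ell-2}-\sum_{a\ge1}Y_a^2\ =\ \frac{Y(Y-x)}{\ell-2}+mY_0+\sum_{a\ge1}Y_a(m-Y_a).\tag{6}$$
Every term on the right is nonnegative.

Let $\hat a\ge1$ minimize $Y_a$. Put $X=X(j,\hat a)$, $E=F_0\setminus X$ and $L=X\setminus F_0$. Then $|E|=Y_0+Y_{\hat a}$ and $|E|-|L|=Y-x\ge0$.

- If $Y_a\ge m/4$ for all $a\ge1$ other than $\hat a$, the right side of (6) is at least $m(Y-x)+m|L|/4\ge m|E|/4$.
- Otherwise two classes have $Y_a<m/4$. Then $Y_0\ge m/2\ge Y_{\hat a}$, and the right side is at least $mY_0\ge m|E|/2$.

In both cases $|L|\le|E|\le\theta m$. By (2), $|F|\le x+\theta m+1\le x+\gamma m$.

Now suppose also that $j^*\notin F$. Let $q=|F\setminus X|+|L|\le2|E|+1$. Counting the links gained and lost in passing from $X$ to $F$ gives
$$\sigma(F)\le\sigma(X)+\sum_{u\in F\setminus X}\Delta(u)-\sum_{u\in L}\Delta(u)+\frac{q^2}{2}+q.$$
A country outside $j$'s copy has $\Delta\le1-px\le-\beta m/2$. Together with (ii), this shows that members of $E$ have $\Delta\le-\beta m/2$, members of $L$ have $\Delta\ge-\delta m$, and a member of $F\setminus F_0$ has $\Delta\le-\eta m$. Also $q^2/2+q\le6|E|^2+2\le6\theta m|E|+2$. By (i) and (2),
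$$\sigma(F)\le o(m)-\frac{\beta m}{4}|E|-\eta m\,|F\setminus F_0|.$$
Since $|F|>x$, at least one of $E$ and $F\setminus F_0$ is nonempty. So $\sigma(F)<-1$ for large $m$, a contradiction. ∎

**Stability.** Let $C$ be within reach, let $j$ be its leader after the possible addition, and let $i\notin C$. The set $F=C-j$ satisfies the hypotheses of Claim 2, with $\sigma$ computed at $g$.

If $j=i^*$, then $j^*=i\notin F$, so $|F|\le x$. Since $j\notin N_i$, at least $1+d-x=D$ countries defend $i$. The attack fails because $|C|\le x+1\le\gamma D$.

If $j\ne i^*$, then $|N_i\cap N_j|\le px+4m$. In the same copy this follows from (ii), because $i$ has at most $3m$ allies in that copy outside any $X(i,a)$. Countries in different copies have at most two common allies. So $C$ contains at most $px+4m+2\le x-m$ allies of $i$, where we use $(1-p)x\ge6m$. At least $D+m$ countries defend, and $|C|\le x+1+\gamma m\le\gamma(D+m)$. This proves Observation 1(a).

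Finally, for any $k\in N_i$, choose $a$ with $k\notin X(i,a)$. By (i), $C=X(i,a)+i^*$ is feasible. It has $x+1$ members, and $|N_i\setminus C|=D-1<(x+1)/\gamma$. So it is a witness. ∎

### Proof of Theorem 3

Let $\mu(Z)$ be the number of unallied pairs in $Z$. Every coalition within reach has $\mu\le t+1$. Conversely,
$$|Z|\ge t+2\ \text{ and }\ \mu(Z)\le t+1\quad\Longrightarrow\quad Z\text{ is within reach.}\tag{7}$$
To see this, note that some member of such a $Z$ lacks at most one alliance in $Z$. If it lacks one, add that alliance. If it lacks none, add any missing alliance, if there is one. That member is then a leader, and at most $t$ alliances are missing.

**Part 1.** Suppose that $g$ is nonempty and war-stable, with $\gamma\ge t+2$. Let $i$ have maximum degree $d$, and put $V=N_i$. For each $k\in V$, fix a witness $C_k$ for $(i,k)$. Put $X_k=C_k\cap V$ and $\tau_k=|V\setminus X_k|\ge1$.

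**Claim 3.** *For each $k\in V$ there is $\varepsilon_k\in\{0,1\}$ such that:*

*(i) $|X_k|+\varepsilon_k\ge(t+2)\tau_k$;*

*(ii) every $Z\subseteq V$ with $\mu(Z)\le t+1$ has $|Z|\le|X_k|+\varepsilon_k$;*

*(iii) $\mu(X_k)\le t-\varepsilon_k$;*

*(iv) $k$ is unallied with at least two members of $X_k$.*

**Proof of Claim 3.** Put $y=|C_k\setminus V|$ and $a=|C_k|=d-\tau_k+y$. Since $a>\gamma\tau_k$, we have $a\ge(t+2)\tau_k+1\ge t+3$.

Let $j$ lead $C_k$. By (7), $C_k-j$ is within reach. If it attacks $j$, it faces at most $d+1-(a-1)=\tau_k+2-y$ defenders. Since $a-1>\gamma(\tau_k-1)$, stability forces $y\le2$. Set $\varepsilon_k=1$ if $y=2$, and $\varepsilon_k=0$ otherwise. Then $a\le|X_k|+\varepsilon_k+1$, which gives (i).

A set violating (ii) has at least $a$ members, is within reach by (7), and leaves $i$ at most $\tau_k$ defenders. It would defeat $i$, so (ii) holds.

If $y\le1$, then (iii) is immediate. Applying (ii) to $X_k+k$ gives $\mu(X_k+k)\ge t+2$, and (iv) follows.

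Suppose $y=2$, with $C_k\setminus V=\{v,v'\}$. The set $C_k-v+i$ has $a$ members and is within reach, because $i$ is allied with all its other members except $v'$. If $v$ were allied with all of $C_k-v$, this set would leave $v$ at most $d+1-(a-1)=\tau_k$ defenders and would defeat it. So $v$ lacks an alliance in $C_k$. Thus $\mu(C_k-v)\le t-1$, which proves (iii).

The set $C_k-v+k$ has $a$ members and leaves $i$ with $\tau_k$ defenders. It therefore cannot be within reach, so it has at least $t+2$ unallied pairs. Hence $k$ is unallied with at least three members of $C_k-v=X_k+v'$, which proves (iv). ∎

We now show that these four properties are inconsistent. Let $H$ be the graph of *unallied* pairs on $V$. For the rest of part 1, neighbors and edges refer to $H$. Choose $k_0$ maximizing $\tau_k$, and put $\tau=\tau_{k_0}$, $X=X_{k_0}$ and $R=V\setminus X$. Then $|R|=\tau$, $\mu(X)\le t$, and
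$$|X|\ge(t+2)\tau-1.\tag{8}$$

*Case $\tau=1$.* Here $X_k=V-k$ for every $k$. By (iv), $H$ has minimum degree $\lambda\ge2$. For a node $k$ of degree $\lambda$,
$$t-\varepsilon_k\ge\mu(V-k)\ge\lambda d/2-\lambda\ge d-2.$$
But (i) gives $d-2\ge t+1-\varepsilon_k$, a contradiction.

*Case $\tau\in\{2,3\}$.* By (ii), $|X|\le|X_k|+\varepsilon_k$, so $|X\setminus X_k|\le\tau+\varepsilon_k$ for each $k$. With (iii), it follows that a node of $R\cap X_k$ has at most $t+\tau$ neighbors in $X$.

Let $U=R\cap\bigcup_kX_k$. By (iv), every node of $X$ has at least two neighbors in $X\cup U$. Therefore
$$2|X|\le2t+\tau(t+\tau).$$
By (8), this requires $4t+6\le4t+4$ when $\tau=2$, and $6t+10\le5t+9$ when $\tau=3$. Both are false.

*Case $\tau\ge4$.* Let $I$ be the set of nodes of $X$ with no neighbor in $X$, so $|I|\ge|X|-2t$. For $S\subseteq R$, let $\Gamma(S)$ be its set of neighbors in $I$. Choose an inclusion-maximal $U_0\subseteq R$ with $|\Gamma(U_0)|\le|U_0|$. Put
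$$R'=R\setminus U_0,\qquad I'=I\setminus\Gamma(U_0),\qquad f(S)=|\Gamma(S)\cap I'|-|S|\quad(S\subseteq R').$$
Maximality gives $f\ge0$. Since $f$ is also submodular, $f(S\cup S')\le f(S)+f(S')$. Note that all neighbors of nodes in $I'$ lie in $R'$.

For $k\in I'$, put $T_k=X_k\cap R'$. By (iv), $k$ has at least two neighbors in $T_k$. The set $(X_k\setminus T_k)\cup I'$ has at most $t$ edges, because the nodes of $I'$ are isolated in it. Applying (ii) to this set gives
$$|I'\setminus X_k|\le|T_k|+\varepsilon_k.$$
By (iii), at most $t-\varepsilon_k$ nodes of $I'\cap X_k$ have a neighbor in $T_k$. Adding these two bounds gives $f(T_k)\le t$.

Start with $W=\emptyset$. While some $k\in I'$ has no neighbor in $W$, add $T_k$ to $W$. Each step adds at least two nodes, so there are at most $|R'|/2$ steps. At the end,
$$|I'|=|W|+f(W)\le(1+t/2)|R'|.$$
Hence $|I|\le|U_0|+|I'|\le(1+t/2)\tau$. Combining this with (8) and $|X|\le|I|+2t$ gives $(1+t/2)\tau\le2t+1$, which is false for $\tau\ge4$. This proves part 1.

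**Part 2.** Divide $t+5$ countries into groups of three, and ally two countries exactly when they are in different groups. Each $N_i$ has $t+2$ members and $t+2$ unallied pairs. So a coalition within reach that attacks $i$ omits at least one ally of $i$. It has at most $t+3$ members and faces at least two defenders, so it loses when $\gamma\ge(t+3)/2$.

For $k\in N_i$, let $j$ be another member of $i$'s group. The coalition $N_i-k+j$ is led by $j$ and has $t$ unallied pairs. It has $t+2$ members and omits only $k$ from $N_i$. So it is a witness when $\gamma<t+2$.

**Part 3.** Let $t=1$, so that coalitions within reach have at most two unallied pairs. Part 1 covers $\gamma\ge3$.

For $1\le\gamma<3$, consider $Q_d$ with $d\in\{3,4\}$. A coalition within reach has at most four members and contains at most two allies of its target $i$. If it has four members, it is a four-cycle. It then contains at most one ally of $i$, because a four-cycle through two allies of $i$ passes through $i$. So Observation 1(a) holds when $\gamma\ge\max\{3/(d-1),\,4/d\}$. The paths from the Example are witnesses when $\gamma<3/(d-2)$. Thus $Q_4$ is war-stable on $[1,3/2)$, and $Q_3$ on $[3/2,3)$.

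For $\gamma<1$, choose $m\ge6$ with $\gamma(m-2)\ge1$. Put $D=\lceil(m-1)/\gamma\rceil\ge m$ and $g=K_m\square K_m\square Q_{D-m}$. This network has degree $m-2+D$. Call the copies of the two $K_m$ factors *lines*.

An attack with at most $m-1$ members faces at least $D$ defenders and loses. A larger coalition within reach contains a clique of size four, which lies in a line. A country outside that line has at most one ally in it, and so would contribute at least three unallied pairs. The coalition is therefore a whole line. It contains at most one ally of its target, so it faces at least $m-2+D$ defenders. It loses because $\gamma(m-2+D)\ge m$.

Finally, for $k\in N_i$, take a line through $i$ that avoids $k$, and remove $i$ from it. This clique is a witness because $m-1>\gamma(D-1)$. ∎
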